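# On the Monotonicity of Privacy and Information Loss in the Amount of Perturbation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Additive perturbation is usually tuned on the premise that a larger perturbation gives more privacy and a worse reconstruction. We ask which perturbing distributions justify this premise under the metrics of Agrawal and Aggarwal. We prove that the privacy loss of a record is nonincreasing in the perturbation level, for every data distribution and in every dimension, whenever the perturbing density has convex superlevel sets. The second half of the premise is much more restrictive. Among densities on the line with tails $e^{-\omega(y\log y)}$, only the Gaussian makes the large-sample information loss of maximum likelihood reconstruction nondecreasing in every mixture model with known components. This tail condition is sharp. For uniform data in $K$ equal bins with uniform perturbation, widening the perturbation from 2 bins to 2.5 bins improves privacy and also divides the large-sample information loss by a factor of order at least $\sqrt K$.

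## 1. INTRODUCTION

In the perturbation approach to privacy preserving data mining [2], the owner of a record $X$ releases $X+tY$. The additive $Y$ is independent of $X$ and has a public density, and $t>0$ is the perturbation level. Agrawal and Aggarwal [1] measured the resulting loss of privacy by mutual information. They reconstructed the data distribution with an EM algorithm and measured its error in $L_1$. Their experiments with Gaussian and uniform additives showed two trends:

- The privacy loss falls as $t$ grows.
- The information loss rises as $t$ grows.

They then eliminated $t$ to obtain a trade-off curve. In this paper, we ask when these trends hold for *all* data.

For Gaussian additives both trends have a simple explanation: a larger perturbation is a smaller one plus independent noise. Distributions with this property are called *self-decomposable*. The uniform distribution is not one of them. Its wider version can be simulated from its narrower version only when the ratio of widths is an integer [11].

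The first trend says that $h(sX+Y)$ increases with $s$, whenever these entropies are finite. For smooth log-concave additives, the derivative is a conditional covariance of the correct sign, and we regard this case as folklore. Lehmann [11] orders log-concave scale families for monotone decision problems, and Vinterbo [14] treats differential privacy for symmetric log-concave additives. The closest work concerns entropic forms of the Kneser–Poulsen conjecture. Aishwarya et al. [3] show that contracting one summand lowers the Rényi entropies of a sum in several cases, mostly under log-concavity or symmetry assumptions on the two summands. Aishwarya and Li [4] allow arbitrary data when the additive is Gaussian.

In the language of Körner and Marton [10], the first trend is the *more capable* order of channels. The second is tied to their *less noisy* order, whose $\chi^2$ description is developed in [12].

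Sections 2 and 3 express the two metrics as functions of $t$. Section 4 proves the first trend for unimodal additives, and Section 5 studies the failure of the second. Section 6 concludes.

### 1.1 Contributions of this paper

We call a density on $\mathbb R^d$ *unimodal* if all its superlevel sets are convex. We prove the first trend for every unimodal additive and every data distribution, with no symmetry, smoothness or moment assumptions. This includes all log-concave additives. On the line it also includes all nondegenerate self-decomposable additives, since these are unimodal [15]. To our knowledge, the result is new even for $d=1$.

It follows from an inequality for any number of translates of a unimodal function, in the spirit of Anderson's inequality for two [5]. The proof differentiates with respect to a common shift of the levels. This device comes from the work of Csikós [7] and of Bezdek and Connelly [6] on unions of balls. We carry it over to arbitrary nested convex sets and supermodular integrands.

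We next show that, among light-tailed additives on the line, the second trend characterizes the Gaussian. For any other such additive, raising the level can lower the large-sample information loss by an arbitrarily large factor. These examples are two-class models with known class densities. For the uniform additive, we also obtain a reversal in the histogram model of [1] itself.

## 2. DEPENDENCE OF PRIVACY ON THE PERTURBATION LEVEL

All logarithms are natural. The privacy loss of [1] is
$$\mathcal P(A|B)=1-e^{-I(A;B)},$$
which we use for discrete as well as continuous $A$. We write $g$ for the density of $Y$ and $g_t$ for that of $tY$. The following examples show that the first trend needs a hypothesis.

*Example 1.* Let $X$ be uniform on two points $\{0,e\}$, and let $Y$ be uniform on a set $B$. The released value either determines $X$ or leaves both points equally likely. Hence
$$I(X;X+tY)=\Big(1-\frac{|B\cap(B+e/t)|}{|B|}\Big)\log 2. \tag{1}$$
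Take $e=1$ and $B=[0,\frac14]\cup[1,\frac54]$. At $t=1$ the record is hidden half of the time. At $t=2$ it is always revealed. ■

*Example 2.* Star-shaped superlevel sets are not enough. Take $e=(1,0)$ and
$$B=\{(x,y):0\le y\le1,\ \tfrac34y\le|x|\le\tfrac54y\},$$
a union of two wedges with a common apex. For $\frac12\le s\le\frac32$, neither wedge overlaps its own translate by $se$ in positive area. The translated left wedge meets the right wedge only at heights $y\le 2s/3\le1$. By homogeneity, the overlap has area $cs^2$ with $c>0$. So (1) is strictly increasing for $\frac23\le t\le2$. ■

To handle arbitrary data, we use a formula which does not require finite entropies. For a density $p$, put $H_p(c)=\int(p-c)_+$.

PROPOSITION 2.1. *If $X$ is independent of $Y$, and $X+Y$ has density $q$, then*
$$I(X;X+Y)=\int_0^\infty\big[H_g(c)-H_q(c)\big]\frac{dc}{c}\in[0,\infty]. \tag{2}$$

PROOF. For $a\ge0$ and $m>0$, Taylor's formula gives
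$$a\log\frac am-a+m=\int_0^\infty\big[(a-c)_+-(m-c)_+-(a-m)1_{\{c<m\}}\big]\frac{dc}c .$$
The integrand is nonnegative. Put $a=g(z-X)$ and $m=q(z)=E\,g(z-X)$, take the expectation, and integrate over $z$. Points with $q(z)=0$ contribute nothing. Tonelli's theorem gives (2). ■

## 3. DEPENDENCE OF INFORMATION LOSS ON THE PERTURBATION LEVEL

For reconstruction we take $d=1$. A *mixture model* consists of $K\ge2$ known, linearly independent, compactly supported densities $f_1,\dots,f_K$. The data density is $f=\sum\theta_if_i$, with unknown weights $\theta_i>0$. In the histogram model of [1], the $f_i$ are uniform on disjoint intervals.

Let $\hat f$ be a maximum likelihood estimate from $N$ perturbed records. This is the estimate computed by the EM algorithm. Its information loss is $\mathcal I_N(t)=\frac12E\int|\hat f-f|$.

Let $\mathcal V$ be the span of the differences $f_i-f_j$. The Fisher information in a direction $v\in\mathcal V$ is
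$$\mathcal J_t(v)=\int\frac{(v*g_t)^2}{f*g_t}.$$

PROPOSITION 3.1. *In every mixture model, $\sqrt N\,\mathcal I_N(t)$ converges as $N\to\infty$ to*
$$L(t)=\frac1{\sqrt{2\pi}}\int\max_{v\in\mathcal V\setminus\{0\}}\frac{|v(x)|}{\sqrt{\mathcal J_t(v)}}\,dx. \tag{3}$$

PROOF. This is standard likelihood theory. See Appendix A. ■

We call $L(t)$ the *large-sample information loss*. A strict inequality between two values of $L$ carries over to $\mathcal I_N$ for all sufficiently large $N$.

## 4. PRIVACY UNDER UNIMODAL PERTURBATIONS

A function $F$ on $[0,\infty)^n$ is *supermodular* if $F(a\vee b)+F(a\wedge b)\ge F(a)+F(b)$. For smooth $F$, this means that the mixed partial derivatives $F_{ij}$, $i\ne j$, are nonnegative. Given $C^1$ paths $x_1(s),\dots,x_n(s)$ in $\mathbb R^d$, we study
$$G(s)=\int_{\mathbb R^d}F\big(g(z-x_1(s)),\dots,g(z-x_n(s))\big)\,dz. \tag{4}$$

### 4.1 Derivation of the Main Inequality

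Call $g$ *regular* if $g=\gamma\circ V$, where:

- $V$ is smooth and convex, and tends to infinity at infinity;
- $\gamma:\mathbb R\to[0,\infty)$ is smooth and nonincreasing, and vanishes for all large arguments.

A regular function need not have integral one.

THEOREM 4.1. *Let $g=\gamma\circ V$ be regular, and let $F$ be smooth and supermodular with $F(0)=0$. Suppose that, for all $i,j,z,s$,*
$$(\dot x_i-\dot x_j)\cdot\big(\nabla V(z-x_j)-\nabla V(z-x_i)\big)\ge0. \tag{5}$$
*Then $G$ is nonincreasing.*

PROOF. We introduce a parameter $\tau\ge0$ and set
$$a_i=\gamma(V(z-x_i)+\tau),\qquad b_i=\gamma'(V(z-x_i)+\tau),\qquad \xi_i=\nabla V(z-x_i).$$
Let $G(s,\tau)=\int F(a_1,\dots,a_n)\,dz$. The integrand has compact support, locally uniformly in $(s,\tau)$. We may therefore differentiate under the integral and integrate by parts. First,
$$\partial_\tau G=\int\sum_iF_i\,b_i\,dz .$$
We have $\nabla a_j=b_j\xi_j$, $\partial_sa_j=-b_j\,\dot x_j\cdot\xi_j$ and $\partial_sb_i=-\dot x_i\cdot\nabla b_i$. Thus
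$$\partial_s\partial_\tau G=-\int\sum_{i,j}F_{ij}b_ib_j\,\dot x_j\cdot\xi_j\,dz-\int\sum_iF_i\,\dot x_i\cdot\nabla b_i\,dz .$$
After integration by parts, the second term, with its sign, equals $\int\sum_{i,j}F_{ij}b_ib_j\,\dot x_i\cdot\xi_j\,dz$. Adding the two terms and symmetrizing in $i$ and $j$, we get
$$\partial_s\partial_\tau G=\frac12\int\sum_{i\ne j}F_{ij}\,b_ib_j\,(\dot x_i-\dot x_j)\cdot(\xi_j-\xi_i)\,dz. \tag{6}$$
Here $F_{ij}\ge0$, and $b_ib_j\ge0$ because $\gamma'\le0$. By (5), the right side is nonnegative.

Choose $\tau_0>0$ with $\gamma(\min V+\tau_0)=0$. Then $G(s,\tau_0)=0$ for every $s$, and so
$$G(s)=-\int_0^{\tau_0}\partial_\tau G(s,\tau)\,d\tau .$$
By (6), this is nonincreasing in $s$. ■

The next proposition removes the regularity assumption on $g$.

PROPOSITION 4.1. *Every unimodal density is an $L_1$ limit of regular functions. If the density is spherically symmetric, one may take $V(y)=|y|^2/2$ throughout.*

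PROOF. See Appendix B. ■

THEOREM 4.2. *Let $g$ be a unimodal density on $\mathbb R^d$. Let $F$ be Lipschitz and supermodular with $F(0)=0$. Then (4) is nonincreasing in each of the following cases:*

*(a) $x_i(s)=sy_i$ for $s\ge0$, where $y_1,\dots,y_n$ are arbitrary points.*

*(b) All the distances $|x_i(s)-x_j(s)|$ are nondecreasing, and either $d=1$ or $g$ is spherically symmetric.*

PROOF. Since $F$ is Lipschitz, (4) is continuous in $g$ with respect to $L_1$. By Proposition 4.1, we may assume that $g$ is regular.

Replace $F(a)$ by $\int[F(a+\epsilon u)-F(\epsilon u)]\rho(u)\,du$, where $\rho$ is a smooth probability density with compact support in the open positive orthant. These functions are smooth and supermodular, vanish at $0$, and converge uniformly to $F$ as $\epsilon\to0$. Since $g$ has compact support, we may assume that $F$ is smooth. It remains to check (5).

In case (a), $(z-x_j)-(z-x_i)=s(\dot x_i-\dot x_j)$. So (5) follows from the monotonicity of the gradient of a convex function.

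In case (b), we have $(\dot x_i-\dot x_j)\cdot(x_i-x_j)\ge0$. For $V=|y|^2/2$, this is exactly (5). For $d=1$, the difference $V'(z-x_j)-V'(z-x_i)$ is a nonnegative multiple of $x_i-x_j$, and (5) follows again. ■

### 4.2 Monotonicity Properties of the Privacy Loss

THEOREM 4.3. *Let $Y$ have a unimodal density on $\mathbb R^d$, and let $X$ be any random vector independent of $Y$. Then $\mathcal P(X|X+tY)$ is nonincreasing in $t>0$. Moreover, if $q_s$ is the density of $sX+Y$, then $H_{q_s}(c)$ is nonincreasing in $s\ge0$ for every $c>0$.*

PROOF. Suppose first that $X$ takes values $y_1,\dots,y_n$ with probabilities $p_1,\dots,p_n$. The function $F(a)=(\sum p_ia_i-c)_+$ is Lipschitz and vanishes at $0$. It is supermodular, being a convex function of a nonnegative linear combination. Theorem 4.2(a) shows that $H_{q_s}(c)$ is nonincreasing.

For general $X$, choose finitely valued functions $X_k$ of $X$ which converge to $X$ almost surely. The $L_1$ distance between the densities of $sX_k+Y$ and $sX+Y$ is at most
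$$E\,\|g(\cdot-sX_k)-g(\cdot-sX)\|_1,$$
which tends to zero. Since $H_p(c)$ is $L_1$-continuous in $p$, the monotonicity passes to the limit.

Finally, $I(X;X+tY)=I(sX;sX+Y)$ with $s=1/t$, and (2) completes the proof. ■

The second assertion says that $q_s$ majorizes $q_{s'}$ whenever $s\le s'$. The same inequality covers other measures of disclosure and other ways of strengthening the perturbation.

COROLLARY 4.1. *Let $X$ be independent of the additives below.*

*(i) If $X$ is finitely valued and $Y$ is unimodal, then the probability that the best list of $k$ guesses based on $X+tY$ contains $X$ is nonincreasing in $t$.*

*(ii) Suppose the attributes are released as $Z_k=X_k+t_kY_k$, with independent unimodal $Y_k$. Then $\mathcal P(X|Z)$ is nonincreasing in each $t_k$.*

*(iii) If $Y$ is unimodal and spherically symmetric, then $\mathcal P(X|X+\Sigma^{1/2}Y)$ is nonincreasing in the positive definite matrix $\Sigma$, in the semidefinite order.*

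*(iv) Let $Y$ be unimodal, and spherically symmetric if $d>1$. Let $T$ be the nearest point map onto a closed convex set. Then $\mathcal P(X|T(X)+Y)\le\mathcal P(X|X+Y)$.*

PROOF. (i) The probability is (4) with $x_i=y_i/t$ and $F(a)$ equal to the sum of the $k$ largest numbers $p_ia_i$. We have
$$F(a)=\int_0^\infty\min\big(k,\#\{i:p_ia_i>c\}\big)\,dc .$$
A concave function of a count is submodular. So $-F$ is supermodular, and Theorem 4.2(a) applies.

(ii) Let $Z'$ consist of the released attributes other than $Z_k$. Then $I(X;Z)=I(X;Z')+I(X_k;Z_k|Z')$. Apply Theorem 4.3 conditionally on $Z'$.

For (iii) and (iv), repeat the proof of Theorem 4.3 with Theorem 4.2(b) and $0\le s\le1$. For $\Sigma_1\preceq\Sigma_2$, use the paths
$$x_i(s)=\big((1-s)\Sigma_2^{-1}+s\Sigma_1^{-1}\big)^{1/2}y_i .$$
For $T$, use $x_i(s)=Ty_i+s(y_i-Ty_i)$. Distances along the latter paths are nondecreasing because $(Ty-Ty')\cdot(y-y')\ge|Ty-Ty'|^2$. ■

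## 5. REVERSALS OF THE TRADE-OFF

We now return to $d=1$ and examine the second trend. If $g_{t'}=g_t*\pi$ for a probability measure $\pi$, then the Cauchy–Schwarz inequality gives $\mathcal J_{t'}\le\mathcal J_t$. By (3), $L$ is nondecreasing in every mixture model when $Y$ is self-decomposable.

### 5.1 Light-Tailed Perturbations

Call $Y$ *light-tailed* if
$$\frac{-\log\Pr(|Y|>y)}{y\log y}\to\infty\qquad(y\to\infty). \tag{7}$$
This includes all bounded and all sub-Gaussian additives. We use the following extension of Marcinkiewicz's theorem, due to Ostrovskii [13]; see also [8].

THEOREM 5.1 (Ostrovskii). *An entire characteristic function $\phi$ which has no zeros and satisfies $\log^+\log\max_{|z|\le r}|\phi(z)|=o(r)$ is that of a Gaussian, possibly degenerate.*

In a *two-class model*, $K=2$ and the true weights are equal. We write $S$ for the class of a record.

THEOREM 5.2. *Let $Y$ be light-tailed and non-Gaussian, with a density. For every $t>1$ outside a set with no finite accumulation point, and for every $A>0$, there is a two-class model in which*
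$$L(1)>A\,L(t)\qquad\text{and}\qquad \mathcal P(S|X+tY)>A\,\mathcal P(S|X+Y).$$

PROOF. For each $B>0$, condition (7) gives $\Pr(|Y|\ge n)\le C_Be^{-Bn\log n}$ for all integers $n\ge1$. Also, $(r+1)n-Bn\log n\le Be^{(r+1)/B}$. Summing over $n$, we get
$$Ee^{r|Y|}\le C_B'\exp\big(r+Be^{(r+1)/B}\big).$$
Since $B$ is arbitrary, $M(\zeta)=Ee^{-\zeta Y}$ is entire and satisfies the growth condition of Theorem 5.1. Hence $M$ has a zero $\zeta=a+ib$. We have $b\ne0$, since $M$ is positive on the real axis. The set of $t$ with $M(t\zeta)=0$ has no finite accumulation point. Fix $t>1$ outside it.

Let $\chi\ne0$ be smooth and supported in $[-1,1]$. For $\rho\ge R$, define
$$v(x)=\frac{d}{dx}\big[\chi(x/R)\,e^{ax}\cos bx\big],\qquad w_\rho(x)=e^{2ax}1_{[-\rho,\rho]}(x),\qquad f=\frac{w_\rho}{\int w_\rho}.$$
Since $\int v=0$, the functions $f\pm\epsilon v$ are densities for small $\epsilon>0$. We take them as the two classes. By (3),
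$$\frac{L(1)^2}{L(t)^2}=\frac{\mathcal J_t(v)}{\mathcal J_1(v)}. \tag{8}$$
This ratio does not depend on $\epsilon$ or on the normalization of $f$.

Let $r\in\{1,t\}$ and $u=e^{-ax}v$. As $\rho\to\infty$, the function $(w_\rho*g_r)(z)$ increases to $e^{2az}M(2ar)$. By Cauchy–Schwarz, $(v*g_r)^2/(w_\rho*g_r)\le u^2*g_r$, which is integrable. Dominated convergence and Plancherel's theorem give
$$\lim_{\rho\to\infty}\int\frac{(v*g_r)^2}{w_\rho*g_r}=\frac1{2\pi M(2ar)}\int|\hat u(\omega)|^2\,|M(r(a+i\omega))|^2\,d\omega. \tag{9}$$
The Fourier transform of $u$ is
$$\hat u(\omega)=\tfrac R2(a+i\omega)\big[\hat\chi(R(\omega-b))+\hat\chi(R(\omega+b))\big].$$
As $R\to\infty$, the probability measure proportional to $|\hat u|^2d\omega$ therefore converges weakly to $\frac12(\delta_b+\delta_{-b})$.

The function $M$ is bounded and continuous on vertical lines. Hence the right side of (9), divided by $\|u\|_2^2$, tends to $|M(r\zeta)|^2/M(2ar)$. This limit is zero for $r=1$ and positive for $r=t$. Choosing $R$ large and then $\rho$ large makes (8) as large as we wish.

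For the second assertion, put $q=f*g_r$ and $\eta=\epsilon(v*g_r)/q$, so that $|\eta|\le1$. Then
$$I(S;X+rY)=\int q\sum_{k\ge1}\frac{\eta^{2k}}{2k(2k-1)} .$$
This lies between $\frac12\epsilon^2\mathcal J_r(v)$ and $\epsilon^2\mathcal J_r(v)$. Since $I\le\log2$, the privacy loss $1-e^{-I}$ lies between $I/2$ and $I$. The ratio of the two privacy losses is therefore at least one quarter of (8). ■

The exceptional levels cannot be omitted. If $Y$ is uniform and $t$ is an integer, then $tY$ has the distribution of $Y$ plus an independent discrete additive. The tail condition is also sharp.

PROPOSITION 5.1. *For every $B>0$, there is a non-Gaussian additive with a unimodal density such that $\Pr(|Y|>y)\le e^{-By\log y}$ for large $y$, and $L$ is nondecreasing in every mixture model.*

PROOF. Let $D\ge0$ have the Dickman distribution, given by
$$\log Ee^{rD}=\int_0^1(e^{rx}-1)\frac{dx}x .$$
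For $t>1$, the variable $tD$ has the distribution of $D$ plus an independent compound Poisson variable with Lévy measure $dx/x$ on $(1,t]$. Thus $D$ is self-decomposable, and it has a unimodal density [15]. Since $\log Ee^{rD}\le e^r-1$ for $r\ge0$, taking $r=\log y$ gives $\Pr(D>y)\le e^{y-y\log y}$ for $y\ge1$. Take $Y=D/(2B)$. ■

Theorems 4.3 and 5.2 combine as follows.

OBSERVATION 5.1. *Among light-tailed unimodal additives on the line, the Gaussian is the only one which obeys both trends in every mixture model. For each of the others, there are models in which a higher level protects the records at least as well and has a large-sample information loss smaller by any prescribed factor.*

The improved reconstruction has a price. The class $S$ is better exposed in these models, although the record $X$ is not.

### 5.2 Uniform Data with Uniform Perturbation

The classes in Theorem 5.2 are built for the given additive. We now show a reversal for the histogram model, with one of the combinations tested in [1].

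THEOREM 5.3. *Let $X$ be uniform on $[0,K]$, reconstructed with $K$ bins of unit length. Let $Y$ be uniform on $[0,1]$, and fix $t>0$. There are constants $c_t,C_t>0$ such that, for all sufficiently large $K$,*
$$L(t)\ge c_tK\quad\text{if }t\in\{2,3,\dots\},\qquad L(t)\le C_t\sqrt K\quad\text{if }t\notin\mathbb Z .$$
*For each $K$, the privacy loss is strictly decreasing in $t\in(0,K]$.*

PROOF. The perturbed density is $q(z)=|[z-t,z]\cap[0,K]|/(Kt)$. For $t\le K$, direct integration gives
$$I(X;X+tY)=\log\frac Kt+\frac t{2K},$$
which is strictly decreasing. The space $\mathcal V$ consists of the step functions whose bin values $v_1,\dots,v_K$ sum to zero.

Suppose first that $t\notin\mathbb Z$. Since $q\le1/K$, Plancherel's theorem gives
$$\mathcal J_t(v)\ge K\int(v*g_t)^2=\frac K{2\pi}\int_0^{2\pi}\Big|\sum_jv_je^{-ij\omega}\Big|^2\sigma(\omega)\,d\omega,$$
where
$$\sigma(\omega)=\sum_{n\in\mathbb Z}|\hat g_1(\omega+2\pi n)|^2\,|\hat g_t(\omega+2\pi n)|^2 .$$
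The function $\sigma$ is continuous and equals $1$ at $0$ and $2\pi$. For $0<\omega<2\pi$, none of the factors $\hat g_1(\omega+2\pi n)$ vanishes. If $\hat g_t$ vanished at both $\omega$ and $\omega+2\pi$, then $t$ would be an integer. Hence $\sigma\ge\sigma_0>0$, with $\sigma_0$ depending only on $t$. It follows that $\mathcal J_t(v)\ge\sigma_0K\sum v_j^2$, and (3) gives $L(t)\le\sqrt{K/(2\pi\sigma_0)}$.

Now let $t\ge2$ be an integer. Put $\chi(x)=\sin(\pi x/K)$ on $[0,K]$ and $\chi=0$ elsewhere. Let $W$ be the piecewise linear function with $W(j)=\chi(j)\cos(2\pi j/t)$ at the integers. Then $v=W'$ belongs to $\mathcal V$, and
$$(v*g_t)(z)=\frac{W(z)-W(z-t)}t .$$
This function is linear between integers and vanishes outside $(0,K+t)$. It is bounded by $\pi/K$, because the cosine has period $t$ and $\chi$ has Lipschitz constant $\pi/K$.

With $\delta(z)=\min(z,1,K+t-z)$, we therefore have $|v*g_t|\le\pi\delta/K$ and $q\ge\delta/(Kt)$ on $(0,K+t)$. Hence
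$$\mathcal J_t(v)\le\pi^2t(K+t)/K .$$
For every multiple $j$ of $t$ in $[K/4,3K/4]$,
$$v_j=\chi(j)\big(1-\cos(2\pi/t)\big)+O(1/K),$$
which is bounded below by a positive constant for large $K$. Thus $\int|v|$ is at least a constant multiple of $K$. Using this one direction in (3) gives $L(t)\ge c_tK$. ■

In particular, for large $K$, the level $t=2.5$ is strictly better than $t=2$ in both metrics, and $L(2)/L(2.5)\ge c\sqrt K$.

## 6. CONCLUSIONS AND SUMMARY

In this paper, we examined the two trends behind the privacy–information loss curve. The privacy trend holds for all data whenever the perturbing density has convex superlevel sets, and it can fail when those sets are only star-shaped. We have not determined the full class of additives for which it holds. The large-sample information loss trend, required in every mixture model, singles out the Gaussian among light-tailed additives on the line. For uniform data with uniform perturbation it already fails for ordinary histograms. In that setting, with many bins, a perturbation width equal to a fixed whole number of bins (two or more) is dominated by a slightly larger width.

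## APPENDIX

### A. PROOF OF PROPOSITION 3.1

A nonzero $v\in\mathcal V$ has a nonzero entire Fourier transform, and $\hat g_t\ne0$ near the origin. So $v*g_t\ne0$, and $\mathcal J_t$ is positive definite.

Choose a basis $v_1,\dots,v_{K-1}$ of $\mathcal V$ which is orthonormal for $\mathcal J_t$. Put $\psi_k=(v_k*g_t)/(f*g_t)$. Since all the true weights are positive, $\psi$ is bounded. For a perturbed record $Z$, the vector $\psi(Z)$ has mean zero and identity covariance.

Write $\hat f=f+\sum\hat u_kv_k$. Then $\hat u$ maximizes
$$\frac1N\sum_{j=1}^N\log\big(1+u\cdot\psi(Z_j)\big)$$
over a compact neighborhood of $0$. Let $\bar\psi$ and $\bar J$ be the sample means of $\psi$ and $\psi\psi^T$.

On the bounded range of $u\cdot\psi$, we have $\log(1+x)\le x-cx^2$ for some $c>0$. Comparison with $u=0$ gives $c\,\hat u^T\bar J\hat u\le\hat u\cdot\bar\psi$. By Hoeffding's inequality, the least eigenvalue of $\bar J$ is at least $\frac12$ except with exponentially small probability. Hence $E|\hat u|^2=O(1/N)$.

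With probability tending to one, $\hat u$ is an interior point, and stationarity gives
$$0=\bar\psi-\bar J\hat u+O(|\hat u|^2).$$
So $\sqrt N\hat u$ converges in distribution to a standard normal vector, with bounded second moments. Therefore
$$\sqrt N\,\mathcal I_N(t)\to\frac12\sqrt{\frac2\pi}\int\Big(\sum_kv_k(x)^2\Big)^{1/2}dx .$$
By orthonormality, this is (3). ■

### B. PROOF OF PROPOSITION 4.1

Not every unimodal density is a monotone function of a convex function; this question goes back to Fenchel [9]. For an approximation, however, finitely many levels suffice.

The functions $\delta\sum_{j=1}^m1_{\{g>j\delta\}}$ converge to $g$ in $L_1$ as $\delta\to0$ and $m\delta\to\infty$. A convex set of positive finite volume is bounded, and has nonempty interior and a null boundary. It therefore suffices to approximate $\delta\sum_j1_{B_j}$, where $B_1\subset\dots\subset B_m$ are compact convex sets with interior.

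Translate so that $0$ is interior to $B_1$. Replacing $B_j$ by $(1+j\eta)B_j$ with $\eta$ small, we may assume that each $B_j$ lies in the interior of $B_{j+1}$.

Let $n_j$ be the gauge function of $B_j$. Put $V_1=n_1$ and $c_1=1$. For $j\ge2$, define inductively
$$V_j=c_j+M_j(n_j-1).$$
Here $c_j>c_{j-1}$ is first chosen so that $V_1,\dots,V_{j-1}\le c_j$ on $B_j$. Then $M_j>0$ is chosen so large that $V_j\le c_1$ on $B_{j-1}$. This is possible because $\max_{B_{j-1}}n_j<1$.

The function $V=\max_jV_j$ is convex and tends to infinity. On $B_j$, every $V_i$ is at most $c_j$. Outside $B_j$, we have $V_j>c_j$. Hence $\{V\le c_j\}=B_j$, and
$$\delta\sum_j1_{B_j}=\gamma_0\circ V,\qquad\gamma_0=\delta\sum_j1_{(-\infty,c_j]} .$$

Replace each indicator in $\gamma_0$ by a smooth nonincreasing function which equals $1$ up to $c_j$ and $0$ beyond $c_j+\epsilon$. As $\epsilon\to0$, the compositions converge in $L_1$ by dominated convergence. For fixed $\epsilon$, mollify $V$ with a symmetric kernel. The mollifications are smooth and convex, are at least $V$, and converge to $V$ locally uniformly. So the resulting regular functions converge in $L_1$ as well.

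If $g$ is spherically symmetric, the sets $B_j$ are concentric balls. They are already sublevel sets of $|y|^2/2$, and only $\gamma_0$ needs to be smoothed. ■
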